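# Estimating the prediction error of a clustering without labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the error of a clustering, measured against the unobserved true groups, can be estimated from unlabelled data with a sample size that does not depend on the dimension. The noise law is known and the clustering rule is arbitrary. We make two copies of each observation, each retaining a fraction $q$ of its information, and extrapolate their agreement to that of independent replicates. Data splitting stops at $q=1/2$. For Gaussian noise and every $1/2<q<1$ we obtain the rate $n^{-\arcsin((1-q)/q)/\pi}$, with no assumption on the number or separation of the groups. The exponent is optimal among procedures that evaluate the rule a bounded number of times per observation. An extension recovers both the bias and the variance of a clustering, provided that the candidate rules respond differently to different groups. For nearest-centroid rules $q=1$ is allowed, and the minimax rate there is $n^{-1/4}$ up to logarithms.

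## 1 Introduction

A classifier is judged by its error on test cases. A clustering also has an error, since it may join observations from different groups or separate observations from the same group. Tibshirani, Walther, Botstein & Brown (2001) called these two contributions bias and variance. Their ideal was to estimate the sum and minimize it over the number of clusters. Finding no good estimate of the bias, they settled for prediction strength, a proxy for the variance based on the agreement of two clusterings.

Such agreement does not measure error. When the optimal $k$-means centroids are unique, the agreement tends to one however much the groups overlap (Ben-David et al. 2006, von Luxburg 2010). Recent proposals quantify replicability (Sorooshyari et al. 2026), or give guarantees that depend on the algorithm estimating the labels well (Hur et al. 2026). Existing estimates of error without labels use several conditionally independent views (Dawid & Skene 1979, Steinhardt & Liang 2016) or normally distributed linear scores (Balasubramanian et al. 2011). Fitting the whole mixture needs a sample size that grows with the dimension (Doss et al. 2023). Data fission and thinning (Leiner et al. 2025, Neufeld et al. 2024) work in any dimension, but two independent copies of equal quality have at most half the information each.

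Here we show that this factor of two is not a real barrier. The behavior of any rule on independent replicates, each with nearly all the information in an observation, can be estimated at a polynomial rate in any dimension. We find the exact exponent for procedures that use the rule as a black box. We then estimate the bias and variance themselves, without requiring any candidate clustering to be accurate.

Several ingredients have precedents. McShane et al. (2002) add noise to assess clusters. Cook & Stefanski (1994) add noise and extrapolate, and Oliveira et al. (2024) estimate squared error at a slightly raised noise level. Nadimpalli & Patel (2024) extrapolate noise operators to estimate the mean of a Boolean function from local values. Our use of complex analysis for matching bounds follows work on population recovery (Polyanskiy et al. 2017), and our weights come from Carleman's continuation formula (Aizenberg 1993).

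Section 2 gives the procedure and Section 3 relates it to bias and variance. Section 4 discusses the cost of retaining more information, and Section 5 covers counts and hierarchical clustering. Sections 6–8 contain the theorems and proofs.

## 2 Replicate error of a clustering

The test data are independent vectors
$$X_i=\theta_i+Z_i\in\mathbf R^p,\qquad \theta_i\sim G,\quad Z_i\sim N(0,I),\qquad i=1,\dots,n,$$
with $Z_i$ independent of $\theta_i$. Any known noise covariance reduces to this case. Some knowledge of the noise is unavoidable, since otherwise every distribution could be regarded as a single group. The distribution $G$ is arbitrary. When it is discrete, its atoms are the true groups.

A *rule* is a measurable map $c:\mathbf R^p\to\{1,\dots,k\}$, built in any way from separate training data on which we condition. For $0<q\le1$, an observation at *precision* $q$ is $\theta+Z/\sqrt q$. The *response vector* $P(\theta)$ has entries
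$$P_j(\theta)=\Pr\{c(\theta+Z/\sqrt q)=j\}.$$
Define
$$V=1-E|P(\theta)|^2,\qquad M=|EP(\theta)|^2. \tag{1}$$
We call $V$ the *replicate error*. It is the chance that two independent observations with the same $\theta$ are put in different clusters. The quantity $M$ is the chance that two unrelated observations are put together. Estimating $M$ is easy. The difficulty lies in $V$, because we do not know which observations share a $\theta$.

Let $q<1$, and from an observation $X$ form
$$Y=X+\sqrt{1/q-1}\,\xi,\qquad Y'=X+\sqrt{1/q-1}\,\xi'.$$
Here $\xi,\xi'$ are jointly Gaussian standard vectors with coordinatewise correlation $(\rho-q)/(1-q)$. Given $\theta$, both copies have precision $q$, and their noises have correlation $\rho$. We can achieve any
$$\rho\in[r,1],\qquad r=2q-1.$$
Write $F(\rho)=\Pr\{c(Y)=c(Y')\}$. We want $V=1-F(0)$, and when $q>1/2$ the point $0$ is out of reach.

The intuition is as follows. In high dimensions a small change in the noise *level* can change the behavior of a rule completely. But as a function of the noise *correlation*, $F$ is always a power series bounded by one in the unit disk. So we can extrapolate in $\rho$ at a cost that does not involve $p$.

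For $1/2<q<1$ put
$$a=\frac{1-r}{1+r},\qquad b=\sqrt{1-a^2},\qquad \alpha=\frac2\pi\arcsin a. \tag{2}$$
For a tuning parameter $T\ge0$ and $|t|<a$, let
$$\rho(t)=\frac{1-\sqrt{a^2-t^2}}{1+\sqrt{a^2-t^2}},\qquad w(t)=e^{(1-\alpha)T}\cos\Big(\frac T\pi\log\frac{a+t}{a-t}\Big).$$
Draw $t_1,\dots,t_n$ independently from the Cauchy density $b/\{\pi(b^2+t^2)\}$. When $|t_i|<a$, make copies $Y_i,Y_i'$ of $X_i$ with correlation $\rho(t_i)$. Our estimate is
$$\hat V=1-\frac1n\sum_{i:\,|t_i|<a}w(t_i)\,1\{c(Y_i)=c(Y_i')\}. \tag{3}$$
It evaluates the rule at most twice per observation.

## 3 Bias, variance and replicate error

Suppose there are $K$ groups, with weights $\pi_g$ and response vectors $P_g$, and let $s_g=1-|P_g|^2$. The population form of the prediction error of Tibshirani et al. (2001) is $\mathrm{err}=\mathrm{bias}+\mathrm{var}$, where
$$\mathrm{bias}=\sum_{g\ne h}\pi_g\pi_h\langle P_g,P_h\rangle,\qquad \mathrm{var}=\sum_g\pi_g^2s_g. \tag{4}$$

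Without further conditions this error cannot be estimated uniformly. One group and $K$ nearly coincident groups of equal weight give nearly the same data, yet the one-cluster rule has error $0$ in the first case and $1-1/K$ in the second.

For comparing rules, however, an additive constant is harmless. We have $V=\sum\pi_gs_g$ and $M=\mathrm{bias}+\sum\pi_g^2(1-s_g)$. Hence
$$R_\lambda:=\lambda V+M=\sum_g\pi_g^2+\mathrm{bias}+\sum_g\pi_g(\lambda-\pi_g)s_g.$$
The first term on the right does not involve the rule. If $\lambda\ge2\pi_{\max}$, as is always true for $\lambda=2$, then
$$\mathrm{err}\ \le\ R_\lambda-\sum_g\pi_g^2\ \le\ (\lambda/\pi_{\min}-1)\,\mathrm{err}. \tag{5}$$
For equal weights and $\lambda=2/K$, both inequalities are equalities. In that case also $\mathrm{var}=V/K$ and $\mathrm{bias}=M-(1-V)/K$.

So an estimate of $V$ lets us choose among clusterings by minimizing an estimated error, as in supervised learning. Section 7 estimates the two terms in (4) separately when $K$ and the weights are unknown.

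## 4 Effects of reduced precision

The error of $c$ at precision $q$ is exactly the error, on the original observations, of the randomized rule $x\mapsto c(x+\sqrt{1/q-1}\,\xi)$. Thus we validate a jittered rule, and would like $q$ to be near one. Table 1 shows what this costs.

**Table 1.** *Optimal exponent $e$ in the rate $n^{-e}$ for estimating $V$ under Gaussian noise.*

| $q$ | $\le1/2$ | $0.6$ | $2/3$ | $0.75$ | $0.9$ | $1$ |
|---|---|---|---|---|---|---|
| Black-box rule (Theorems 1, 2) | .500 | .232 | .167 | .108 | .035 | 0 |
| Centroid rule (Theorem 4) | .500 | .417 | .375 | .333 | .278 | .250 |

Data splitting therefore covers exactly the range in which the parametric rate is possible. Polynomial rates persist beyond it, though for black-box rules they are slow when $q$ is close to one.

## 5 Applications to counts and to hierarchical clustering

For sequencing data, suppose that given $\theta$ the coordinates of $X$ are independent Poisson variables with mean vector $\theta$. Precision $q$ now means mean vector $q\theta$, that is, reduced sequencing depth.

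Send each counted unit to both copies with probability $\rho q$, to each copy alone with probability $(1-\rho)q$, and otherwise discard it. This is possible for $\rho\in[r,1]$ with
$$r=2-1/q.$$
With this $r$, formulas (2) and (3) are unchanged. Section 6 treats both noise models.

The rule need not use centroids. It may assign a point to the dendrogram branch of its nearest training neighbor, after any nonlinear preprocessing.

One can also assess particular kinds of observation, such as those in a set $A$ near a cluster boundary. Multiplying the indicator in (3) by $1\{Y_i\in A\}$ makes the weighted average an estimate of the chance that an observation lies in $A$ and agrees with its replicate. By Cauchy–Schwarz the corresponding power series is still bounded by one, so the proof of Theorem 1 applies.

## 6 Optimal rates for arbitrary rules

**Theorem 1** *Let $1/2<q<1$ and $T=\frac12\log n$. In either noise model, for every $n$, $p$, $G$ and $c$,*
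$$E(\hat V-V)^2\le n^{-\alpha}.$$

**Proof:** Fix $\theta$, and expand the indicator of each cluster in the orthonormal polynomials for the law of $Y$. These are products of Hermite or Charlier polynomials. One of total degree $j$, evaluated at $Y$, has inner product $\rho^j$ with the same polynomial at $Y'$, and zero with the others. In the Gaussian case this is Mehler's formula. For a Poisson coordinate with mean $\nu$ it follows by comparing coefficients in
$$E\big[(1+s)^Ye^{-\nu s}(1+t)^{Y'}e^{-\nu t}\big]=e^{\rho\nu st}.$$
Summing over clusters and averaging over $\theta$ gives
$$F(\rho)=\sum_{j\ge0}a_j\rho^j,\qquad a_j\ge0,\quad\sum_ja_j=1,\quad a_0=1-V.$$
Thus $F$ is analytic and bounded by one in the unit disk.

For $\operatorname{Re}v>0$ define, with principal branches,
$$z(v)=\frac{1-\sqrt{v^2+a^2}}{1+\sqrt{v^2+a^2}},\qquad \phi(v)=\frac{\log(v+ia)-\log(v-ia)}{\pi i}.$$
The square root has positive real part, so $|z(v)|<1$. Also $0<\operatorname{Re}\phi<1$, $z(b)=0$ and $\phi(b)=(2/\pi)\arctan(a/b)=\alpha$. Therefore
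$$H(v)=F(z(v))\,e^{T(\phi(v)-\alpha)}$$
is bounded and analytic in the right half-plane. Poisson's formula gives $F(0)=H(b)=EH(it_1)$.

For $|t|<a$ the boundary values are
$$z(it)=\rho(t),\qquad \phi(it)=1-\frac i\pi\log\frac{a+t}{a-t},$$
so $\operatorname{Re}H(it)=w(t)F(\rho(t))$. For $|t|>a$ we have $\operatorname{Re}\phi(it)=0$, so $|H(it)|\le e^{-\alpha T}$. Since $\Pr(|t_1|<a)=\alpha$,
$$|E\hat V-V|\le(1-\alpha)e^{-\alpha T},\qquad \operatorname{Var}\hat V\le\alpha e^{2(1-\alpha)T}/n. \tag{6}$$
With $e^T=\sqrt n$, the mean squared error is at most $\{(1-\alpha)^2+\alpha\}n^{-\alpha}\le n^{-\alpha}$. $\square$

Let $\hat M$ be the proportion of agreements among $\lfloor n/2\rfloor$ disjoint pairs of observations, each reduced to precision $q$.

**Corollary 1** *Given $N$ rules, suppose $\epsilon=\{2\log(2N)/n\}^{1/2}\le1$ and take $T=\log(1/\epsilon)$. Let $\lambda>0$, and let $\hat c$ minimize $\lambda\hat V+\hat M$. Then for every $p$ and $G$,*
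$$ER_\lambda(\hat c)\le\min_cR_\lambda(c)+(4\lambda+2)\epsilon^\alpha.$$
*For a finite mixture and $\lambda\ge2\pi_{\max}$,*
$$E\,\mathrm{err}(\hat c)\le(\lambda/\pi_{\min}-1)\min_c\mathrm{err}(c)+(4\lambda+2)\epsilon^\alpha.$$

**Proof:** The summands in (3) are bounded in absolute value by $\epsilon^{\alpha-1}$. Hoeffding's lemma, the usual bound for a maximum of sub-Gaussian variables, and (6) give $E\max_c|\hat V-V|\le2\epsilon^\alpha$. Likewise $E\max_c|\hat M-M|\le\epsilon$. The excess of $R_\lambda(\hat c)$ over the minimum is at most twice the largest error in estimating $R_\lambda$. The second claim follows from (5). $\square$

We now show that the arcsine in (2) belongs to the problem and not just to our method. A *black-box estimator with budget $B$* learns about $c$ only by evaluating it, at most $B$ times for each observation. A point evaluated for observation $i$ may depend on $X_i$, on a random seed, and on all earlier answers. The final estimate may use all the data and answers. Estimate (3) has budget two.

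**Theorem 2** *In either noise model, let $1/2<q<1$ and $\alpha'>\alpha$. There is a constant $c_0>0$ with the following property. For all $n$ and $B$ there is a dimension $p$ in which every black-box estimator $\tilde V$ with budget $B$ satisfies*
$$\Pr\big\{|\tilde V-V|\ge c_0(nB^6)^{-\alpha'/2}\big\}\ge1/4$$
*for some finite mixture and some two-cluster rule. For $q=1$ the same holds with $1/40$ in place of $c_0(nB^6)^{-\alpha'/2}$.*

Thus the exponent in Theorem 1 cannot be improved even with $n^{o(1)}$ evaluations per observation.

**Proof:** Put $\delta=1/(30B^3\sqrt n)$. We first find $r_0<r$ and a real power series $\Phi(z)=\sum f_jz^j$ such that
$$\sum_j|f_j|\le1,\qquad |\Phi|\le\delta\ \text{ on }[r_0,1], \tag{7}$$
and $f_0$ is large. For $q=1$, where $r=1$, take $\Phi(z)=(1-z)/2$ and $r_0=1-2\delta$.

For $q<1$, choose $0<r'<r_0<r$ so that $a'=(1-r')/(1+r')$ satisfies $(2/\pi)\arcsin a'\le\alpha'$. With $S=\log(1/\delta)$, set
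$$\Psi(z)=e^{-S}\cosh\Big(\frac{2S}\pi\arccos\zeta\Big),\qquad \zeta=a'\,\frac{1+z}{1-z}.$$
In the unit disk $\operatorname{Re}\zeta>0$. The principal arccosine changes sign across $[1,\infty)$ and $\cosh$ is even, so $\Psi$ is analytic in the disk. It is real on the real axis. Since $0\le\operatorname{Re}\arccos\zeta\le\pi/2$, we have $|\Psi|\le1$. On $[r',1)$ the arccosine is imaginary, so $|\Psi|\le\delta$ there. Finally $\Psi(0)\ge\delta^{\alpha'}/2$.

Let $\eta=r'/r_0$ and $\Phi(z)=(1-\eta)\Psi(\eta z)$. The Taylor coefficients of $\Psi$ are at most one in absolute value, so (7) holds, with $f_0\ge(1-\eta)\delta^{\alpha'}/2$. It now suffices to prove the lower bound with threshold $f_0/20$. We begin with Gaussian noise.

*Two random problems.* Let $G$ be uniform on $K$ atoms $\theta_g$, drawn independently and uniformly from $[0,L]^p$. We take $K$, then $p$, then $L$ sufficiently large. Our rules will be constant on the cubes of a grid of mesh $1/p$, and we identify a point with the center of its cube. Define the *shell* of atom $g$ by
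$$\big|\,q|x-\theta_g|^2/p-1\,\big|\le p^{-1/4},$$
and on it put $e_g(x)=(x-\theta_g)/|x-\theta_g|$. With probability tending to one the shells are disjoint. If they are not, define the rule arbitrarily.

Let $\kappa_\pm(z)=\sum_j\max(\pm f_j,0)z^j$. Under hypothesis $\pm$, place independent centered Gaussian fields on the shells, with covariance
$$\kappa_\pm(\langle e_g(x),e_g(x')\rangle)+\{2-\kappa_\pm(1)\}1\{x=x'\}. \tag{8}$$
The first term is positive semidefinite by the Schur product theorem, and the second has coefficient at least one. Let $c$ be the sign of the field on each shell and $+1$ elsewhere.

As $p\to\infty$, two independent replicates of $\theta_g$ fall in different cubes of its shell with probability tending to one, and their directions become orthogonal. Averaged over the field, the chance that they disagree tends to
$$v_\pm=\tfrac12-\tfrac1\pi\arcsin\{\kappa_\pm(0)/2\},\qquad v_--v_+\ge f_0/(2\pi).$$
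The $K$ fields are independent. So by Chebyshev's inequality, for large $K$, $p$ and $L$,
$$\Pr\nolimits_\pm\{|V-v_\pm|\le f_0/100\}\ge0.9. \tag{9}$$

*Where the estimator can look.* Fix the seed. The answers are binary, so all points that could be evaluated for observation $i$ lie in a set $\mathcal Q_i$ of size at most $2^{nB}$, determined by $X_i$. Let $\mathcal E$ be the event that:

1. the shells are disjoint and the observations come from distinct atoms;
2. $\mathcal Q_i$ meets no shell except that of the atom of $X_i$, for each $i$;
3. any two points of $\mathcal Q_i$ in that shell satisfy $\langle e_g(x),e_g(x')\rangle\ge r_0$.

This event does not involve the fields. The first condition holds with high probability for large $K$ and $L$. So does the second, since the other atoms are independent of $X_i$ and uniform on a large cube.

For the third, note that as $L\to\infty$ the law of $(X_i,Z_i)$ approaches a product law in total variation. We may therefore treat $Z_i$ as independent of $\mathcal Q_i$. With probability tending to one as $p\to\infty$,
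$$|Z_i|^2=p+o(p),\qquad |\langle Z_i,u\rangle|\le p^{1/4}|u|\quad\text{for all }u\in\mathcal Q_i-X_i.$$
If $X_i+u$ is in the shell, it follows that $|u|^2=(1/q-1)p+o(p)$. For two such points,
$$\langle Z_i+u,Z_i+u'\rangle\ge p-|u||u'|-o(p)=(2-1/q)p-o(p).$$
Dividing by $p/q+o(p)$ gives $r-o(1)>r_0$. Thus we can arrange $\Pr(\mathcal E)\ge0.9$, uniformly over estimators.

*What the estimator can learn.* Condition on everything except the fields, and suppose $\mathcal E$ holds. Reveal the field value at each evaluated shell point, and ignore repeated cubes.

Consider a new point in a shell. Let $y$ be the vector of values already seen in that shell, $\Gamma_\pm$ the matrix (8) for those points, and $h_\pm$ their covariances with the new point. Given the past, the new value is normal with mean $h_\pm^{\mathsf T}\Gamma_\pm^{-1}y$ and variance $2-h_\pm^{\mathsf T}\Gamma_\pm^{-1}h_\pm\in[1,2]$. By (7) and (8),
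$$\|\Gamma_\pm^{-1}\|\le1,\quad|h_\pm|\le\sqrt B,\quad\|\Gamma_+-\Gamma_-\|\le B\delta,\quad|h_+-h_-|\le\sqrt B\,\delta.$$
So the two means differ by at most $2B^{3/2}\delta|y|$, and the variances by at most $3B^2\delta$. The Kullback–Leibler divergence for this step is at most $2B^3\delta^2|y|^2+9B^4\delta^2$.

Now $|y|^2\le2B\,y^{\mathsf T}\Gamma_+^{-1}y$. This quadratic form is the sum of the squared standardized prediction errors so far in the shell. Under hypothesis $+$ each such error is standard normal given the past. Hence the expected sum of $|y|^2$ over all steps is at most $2nB^3$. By the chain rule the total divergence is at most $13nB^6\delta^2<0.02$.

Pinsker's inequality, with the allowance for $\mathcal E^c$, shows that the two laws of $\tilde V$ are within $0.2$ in total variation. Under one hypothesis, therefore, $\tilde V$ falls on the wrong side of $(v_++v_-)/2$ with probability at least $0.4$. By (9), with probability at least $0.3$,
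$$|\tilde V-V|\ge f_0\Big(\frac1{4\pi}-\frac1{100}\Big)>\frac{f_0}{20}.$$
This is an average over $(G,c)$, so it holds for some fixed pair.

*Poisson noise.* Only the geometry changes. Let $\theta_g=D^{-2}1_{A_g}$, where the $A_g$ are independent random subsets of $\{1,\dots,p\}$ of size $D^3$. Take $K$, then $D$, then $p$ large. The shell consists of the 0–1 vectors supported in $A_g$ whose number of ones is within $D^{3/4}$ of $qD$, and $e_g(x)=x/|x|$.

With probability tending to one, two replicates lie in the shell and have disjoint supports, which gives (9). As $p\to\infty$, with probability tending to one, every point of $\mathcal Q_i$ with at most $2D$ nonzero entries meets $\bigcup A_g$ only within the support of $X_i$. That support has $D+o(D)$ elements. So two shell points of $\mathcal Q_i$ share at least $(2q-1)D-o(D)$ ones, and their directions have inner product at least $2-1/q-o(1)>r_0$. Again $\Pr(\mathcal E)\ge0.9$, and the rest is unchanged. $\square$

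The same proof covers evaluation points that depend on all the data, if $B$ bounds the total number of evaluations. We do not know the optimal rate in unbounded dimension when the number of evaluations is unlimited.

## 7 Estimation of bias and variance

From here on the noise is Gaussian. With more than two copies we can recover all the moments of the response vector, and from them the table of true groups against clusters.

**Theorem 3** *Let $0<q<1$.*

*(a) For each $m\ge2$ there is $\beta=\beta(m,q)>0$ such that every moment $E\{P_{j_1}(\theta)\cdots P_{j_m}(\theta)\}$ has an estimator with mean squared error at most $2n^{-\beta}$, for all $p$, $G$ and $c$. It uses $m$ evaluations per observation.*

*(b) Fix $0<\gamma\le1$. Suppose all groups have weight at least $\gamma$, and $|P_g-P_h|\ge\gamma$ for $g\ne h$. Then the bias and variance (4) can be estimated with expected absolute error at most $Cn^{-\beta'}$. The same holds for every rule obtained by merging clusters of $c$. The constants $C$ and $\beta'>0$ depend only on $q$, $\gamma$ and $k$, and the number of groups need not be known.*

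A rule with too few clusters may treat two groups alike. To handle this, apply (b) to the joint rule $c=(c_1,\dots,c_N)$ formed from all the candidates. It is then enough that each pair of groups be told apart, even weakly, by some candidate. The result is an estimate of the whole bias and variance curves, including the bias at too small a number of clusters.

**Proof:** Let $U_w$ multiply Hermite polynomials of degree $j$ by $w^j$. We use two classical facts.

- A symmetric Markov semigroup extends analytically to contractions of $L^m$, $m\ge2$, in the sector $|\arg t|<\pi/m$ (Stein 1970, Chapter III).
- If $H$ is bounded and analytic on a bounded domain $\Omega$, and $I\subset\Omega$ is a compact segment, then $|H(z)|\le\|H\|_I^\beta\|H\|_\Omega^{1-\beta}$. Here the norms are suprema, and $\beta>0$ is the harmonic measure of $I$ in $\Omega\setminus I$ at $z$. This is the two-constants theorem (Ransford 1995).

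Take $\Omega=\{0\}\cup\{e^{-t}:|\arg t|<\pi/m\}$. This is a domain containing $[0,1)$ and a disk about zero. By the first fact, $w\mapsto U_w$ is an analytic family of $L^m$ contractions on $\Omega$, the singularity at zero being removable. With $f_{l,\theta}(z)=1\{c(\theta+z/\sqrt q)=j_l\}$, the function
$$H(w)=E\prod_{l=1}^m(U_wf_{l,\theta})(Z)$$
is analytic on $\Omega$ and bounded by one, by Hölder's inequality. The desired moment is $H(0)$.

For real $w\in[\sqrt q,1)$, form $m$ copies
$$Y_l=X+\sqrt{w^2/q-1}\;\xi_0+\sqrt{(1-w^2)/q}\;\xi_l,$$
with independent standard normal $\xi_0,\dots,\xi_m$. By Mehler's formula, $\prod_l1\{c(Y_l)=j_l\}$ has mean $H(w)$.

Let $I=[\sqrt q,(1+\sqrt q)/2]$. The second fact at $z=0$ gives, for every bounded analytic $H$,
$$|H(0)|\le n^{(1-\beta)/2}\|H\|_I+n^{-\beta/2}\|H\|_\Omega.$$
Apply the Hahn–Banach theorem to the pairs $(H|_I,H)$, normed by the right side. This yields a measure $\mu$ on $I$, depending only on $n,m,q$, with
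$$\|\mu\|\le n^{(1-\beta)/2},\qquad\Big|H(0)-\int H\,d\mu\Big|\le n^{-\beta/2}\|H\|_\Omega.$$
Our $H$ is real on $[0,1)$, so we may replace $\mu$ by its real part. For each observation draw $w$ from $|\mu|/\|\mu\|$. Weight the product of indicators by $\|\mu\|$ times the sign of $\mu$ at $w$, and average. The squared bias and the variance are each at most $n^{-\beta}$. This proves (a).

For (b), let $\Lambda=\sum_g\pi_g\delta_{P_g}$. It belongs to the compact class of measures on the simplex whose atoms have weight at least $\gamma$ and mutual distance at least $\gamma$. Estimate all moments of order at most $2\lfloor1/\gamma\rfloor$, and let $\epsilon$ be the largest error. By (a), $E\epsilon\le Cn^{-\beta/2}$ for some $\beta>0$. Choose $\hat\Lambda$ in the class to minimize the largest discrepancy from these estimates. Its moments are then within $2\epsilon$ of those of $\Lambda$.

The polynomial $Q(x)=\prod_g|x-P_g|^2$ has integral zero under $\Lambda$, so $Q\le C\epsilon$ at every atom of $\hat\Lambda$. All but the nearest $P_g$ are at least $\gamma/2$ from such an atom. Hence the nearest is within $C\sqrt\epsilon$. The same holds with the two measures exchanged, so for small $\epsilon$ their atoms match one to one. Integrating $\prod_{h\ne g}|x-P_h|^2$ shows that matched weights also differ by at most $C\sqrt\epsilon$.

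The expressions (4), for $c$ or any merging of its clusters, are polynomials in these atoms and weights. Their plug-in estimates therefore have error at most $C\sqrt\epsilon$. This bound is trivial when $\epsilon$ is not small. Taking expectations gives $\beta'=\beta/4$. $\square$

## 8 Optimal rates for centroid rules

Prediction strength assigns test points to the nearest training centroid. Such a rule depends on at most $k-1$ linear functions of $x$, whatever $p$ is, and then no loss of precision is needed. The upper bound below reduces the problem to a deconvolution of the type studied by Butucea & Comte (2009).

**Theorem 4** *Let $1/2<q\le1$ and $n\ge3$. If $c$ depends on at most $d$ known linear functions, there is an estimator with*
$$\sup_G\{E(\tilde V-V)^2\}^{1/2}\le C(\log n)^C\,n^{-1/(4q)},$$
*where $C$ depends only on $d$ and $q$. For such rules Theorem 3(b) also holds at $q=1$, with constants depending on $d$ as well.*

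*Conversely, for $p=1$ and $c(x)=\operatorname{sign}x$, every estimator satisfies*
$$\sup_GE|\tilde V-V|\ge c_0(\log n)^{-5/2}\,n^{-1/(4q)}$$
*for large $n$, where $c_0>0$ depends only on $q$.*

**Proof:** By orthogonal projection we may assume $p=d$. Fix $m\ge2$ and put $s=1/(mq)<1$. Write $\varphi_s$ for the $N(0,sI)$ density.

The mean of $m$ replicates is $N(\theta,sI)$. It is independent of their residuals, whose law does not involve $\theta$. Integrating out the residuals gives
$$P_{j_1}(\theta)\cdots P_{j_m}(\theta)=(h*\varphi_s)(\theta) \tag{10}$$
for a known function $0\le h\le1$.

Let $T=\sqrt{\log n}$. Take a smooth cutoff $\chi$ equal to one for $|t|\le T$ and zero for $|t|\ge T+1/T$, with derivatives of order $j$ bounded by $C_jT^j$. Let $\psi$ have Fourier transform $\chi(t)e^{(1-s)|t|^2/2}$. Estimate the mean of (10) by the average of $(\psi*h)(X_i)$.

Cauchy–Schwarz and Plancherel bound the $L^1$ norm of a function by a constant times the Sobolev $H^d$ norm of its transform. Hence
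$$\|\psi\|_1\le CT^Ce^{(1-s)T^2/2},\qquad\|\psi*\varphi_1-\varphi_s\|_1\le CT^Ce^{-sT^2/2}.$$
The first bound controls the standard deviation and the second the bias. Both are at most $CT^Cn^{-s/2}$. Taking $m=2$ gives the upper bound. General $m$ supplies the moments needed in the proof of Theorem 3(b).

For the lower bound let $s=1/(2q)$. By the same decomposition, $V=\int(g*\varphi_s)\,dG$, where $g(x)=\Pr(|U|>|x|)$ and $U\sim N(0,s)$. Two integrations by parts give $t^2\hat g(t)\to-2g'(0+)>0$ as $t\to\infty$.

For large $\omega$, take the Fejér density
$$f(\theta)=\frac{2\omega\sin^2\{\theta/(2\omega)\}}{\pi\theta^2},\qquad\hat f(t)=(1-\omega|t|)_+.$$
Let $G_\pm$ have densities $f(\theta)(1\pm\cos\omega\theta)$. These integrate to one because $\hat f(\omega)=0$. By Parseval's identity,
$$V(G_+)-V(G_-)=\frac1\pi\int\hat g(t)e^{-st^2/2}\hat f(t-\omega)\,dt\ \ge\ c_1\omega^{-3}e^{-\omega^2/(4q)}. \tag{11}$$

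Let $u_\pm$ be the corresponding densities of $X$. The integral of $\sin^2\{\theta/(2\omega)\}$ over any interval of length two is at least a constant times $\omega^{-2}$. Hence
$$u_+(x)+u_-(x)\ge\frac{c_2}{\omega(1+x^2)}.$$
The difference $u_+-u_-$ has transform $\{\hat f(t-\omega)+\hat f(t+\omega)\}e^{-t^2/2}$, whose squared $H^1$ norm is at most $C\omega e^{-\omega^2}$. So the squared Hellinger distance is at most
$$\int\frac{(u_+-u_-)^2}{u_++u_-}\le C\omega^2e^{-\omega^2}.$$
With $\omega^2=\log n+2\log\log n$ this is $o(1/n)$, and the total variation distance between the two laws of the sample tends to zero. Any estimator therefore errs by at least half the difference (11), with probability at least $1/2-o(1)$, under one of $G_\pm$. Substituting for $\omega$ completes the proof. $\square$

The lower bound also holds over finite mixtures. These are weakly dense, and both $V$ and the law of the sample, in total variation, are weakly continuous in $G$. Since $n$ true replicate pairs would give the rate $n^{-1/2}$, at full precision $n$ unlabelled observations are worth, in the worst case, about $\sqrt n$ such pairs.
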